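\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\journal{ }
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\val}{\operatorname{val}}
\newcommand{\size}{\operatorname{size}}

\begin{document}
\begin{frontmatter}

\title{An $O(n^{0.605})$ Approximation Bound for Nonconvex Quadratic Optimization with Assignment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimization of an arbitrary quadratic function over the $n\times n$ assignment polytope, with error measured relative to the range of the objective. Hsia, Wang and Xu obtained a $(1-\Omega(n^{-3}))$-minimal solution by semidefinite relaxation. We find a $(1-\Omega(n^{-0.605}))$-minimal solution in deterministic polynomial time. For maximization with nonnegative coefficients the method gives a smaller exponent. It approximates the quadratic assignment problem in Lawler's general form within $O(n^{0.536})$, and Max 2-CSP with $N$ variable--label pairs within $O(N^{0.268})$. The latter improves the worst-case ratio $O(N^{1/3})$ of Charikar, Hajiaghayi and Karloff. The running times have very large degree, and the exponents are not claimed to be optimal.
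\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the assignment-polytope constrained quadratic program
\begin{align}
\min_{x\in\mathbb R^{n^2}}&\quad f(x)=x^TAx+2b^Tx \label{ASQP}\tag{ASQP}\\
{\rm s.t.}&\quad x\in\mathcal F:=\Big\{x\ge0:\ \sum_{i}x_{ij}=1\ \ \forall j,\ \ \sum_{j}x_{ij}=1\ \ \forall i\Big\},\nonumber
\end{align}
where $A$ and $b$ are rational and $A$ is symmetric. Nothing is assumed about the signs of the entries or of the eigenvalues of $A$. Let $\underline p$ and $\overline p$ be the minimum and the maximum of $f$ on $\mathcal F$. A point $x\in\mathcal F$ is \emph{$\delta$-minimal} if
\[
f(x)-\underline p\le\delta\,(\overline p-\underline p).
\]

Fu, Luo and Ye \cite{FLY} obtained $\delta=1-1/(2n^3)$ in polynomial time. Hsia, Wang and Xu combined rank reduction with Tseng's analysis \cite{Tseng} of the semidefinite relaxation for ellipsoid constraints, and deduced the following.

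\begin{thm}[\cite{HWX}]
A $(1-g(n))$-minimal solution of \eqref{ASQP} is computable in polynomial time, where $g(n)=(2\sqrt2+o(1))\,n^{-3}$.
\end{thm}

For objectives that are concave and homogeneous about the center of $\mathcal F$, Ye \cite{Ye} gave a bound of order $1/(n^2\ln n)$. The same order follows for general objectives by applying \cite{NRT} to the inscribed box $|x_{ij}-1/n|\le1/n$. For $m$ general convex quadratic constraints, the sharp guarantee of the Dikin ellipsoid method is $1/m^2$ \cite{ZX}. All these methods shrink a relaxed solution towards the center, and pay for the asymmetry of the feasible set. Our main result makes the loss sublinear in $n$.

\begin{thm}\label{main}
For every fixed $\epsilon>0$, there are a constant $c>0$ and a deterministic polynomial-time algorithm that returns a $(1-c\,n^{-\kappa-\epsilon})$-minimal solution of \eqref{ASQP}, where
\[
\kappa=\frac{7-\sqrt{21}}4=0.6043\ldots
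\]
\end{thm}

A closely related problem is to maximize a quadratic function with nonnegative coefficients over the matchings of a bipartite graph with $N$ edges. It contains Lawler's quadratic assignment problem \cite{Lawler}, where $N=n^2$, and Max 2-CSP. For the special Koopmans--Beckmann form of the former, the ratio $O(\sqrt n)$ is known \cite{MMS}. For general Max 2-CSP, the best worst-case ratio known to us is $O(N^{1/3})$ \cite{CHK}. Bhaskara et al.\ \cite{BCCFV} reached the exponent $1/4+\epsilon$ for densest $k$-subgraph, which has only a cardinality constraint. Chlamt\'a\v c et al.\ \cite{CMMV} identified $N^{1/4}$ as the corresponding ``log-density threshold'' for 2-CSP, and attained $N^{1/4+\epsilon}$ on semi-random instances. We prove the following for all instances.

\begin{thm}\label{main2}
Fix $\epsilon>0$. Given a bipartite graph with $N$ edges and rational weights $A_{uv}\ge0$ on pairs of edges, a matching $M$ that maximizes $\sum_{u,v\in M}A_{uv}$ within a factor $O(N^{2-\sqrt3+\epsilon})$ can be found in deterministic polynomial time.
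\end{thm}

As in \cite{BCCFV,CMMV}, the algorithm enumerates lists of candidate edges that are built from neighborhoods and degree thresholds. The new ingredient is the way a good pair of lists is shown to exist. Let $\nu$ be the part of the optimal value retained by two lists, and let $W$ be the sum of the squared coefficients between them. We follow nested near-maximizers of $\nu^{1+z}/W^z$ as $z$ increases, and show that one of them can be rounded.

Section 2 reduces \eqref{ASQP} to a bilinear problem and gives the rounding procedure. Section 3 proves that good lists exist and derives Theorem \ref{main}. Section 4 proves Theorem \ref{main2} and its consequences, and Section 5 discusses what remains open.

{\bf Notations.} Let $H$ be a bipartite graph with $N$ edges and no isolated vertices. Its edges are called \emph{cells}. Each vertex defines a \emph{line}, consisting of the cells incident to it, so every cell lies on two lines. Two distinct cells \emph{conflict} if they share a line. A \emph{signed matching} is a vector in $\{0,\pm1\}^N$ whose support is a matching. By the integrality of the bipartite matching polytope, the signed matchings have convex hull
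\[
K:=\Big\{x\in\mathbb R^N:\ \sum_{u\in r}|x_u|\le1\ \text{for every line } r\Big\}.
\]
For a matrix $Q$ and sets of cells $S_1,S_2$, put
\[
\val(Q):=\max_{x,y\in K}x^TQy,\qquad W(S_1,S_2):=\sum_{u\in S_1,\,v\in S_2}Q_{uv}^2 .
\]
We refer to $x$ as side 1 and to $y$ as side 2. We write $t_+=\max\{t,0\}$, and $\log$ without a subscript has base $N$.

\section{Reduction to a Bilinear Problem}

We approximate $\val(Q)$ in two cases, each with its own exponent $\lambda_0$.

{\bf Case I}: $H=K_{n,n}$, $Q$ is arbitrary, and $\lambda_0:=(7-\sqrt{21})/8$. Thus $N^{\lambda_0}=n^\kappa$.

{\bf Case II}: $H$ is arbitrary, $Q$ is entrywise nonnegative, and $\lambda_0:=2-\sqrt3$.

\medskip
The first lemma shows that Case I is enough for \eqref{ASQP}.

\begin{lem}\label{bil}
Let $H=K_{n,n}$. Suppose that for every $Q$ one can find $x,y\in K$ with $x^TQy\ge\val(Q)/\rho$ in polynomial time. Then a $(1-1/(1+512\rho))$-minimal solution of \eqref{ASQP} can be found in polynomial time.
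\end{lem}

\begin{proof}
View vectors as $n\times n$ matrices, and let $\bar x$ have all entries $1/n$. The map $Pz=(I-\bar x)z(I-\bar x)$ is the orthogonal projection onto the matrices with zero line sums. Put $Q=PAP$ and $\beta=\val(Q)$. For $x\in\mathcal F$, the vector $d=x-\bar x$ satisfies $Pd=d$ and $d/2\in K$. Hence $|d^TAd|\le4\beta$.

Let $x^+$ and $x^-$ maximize and minimize $\nabla f(\bar x)^Tx$ over $\mathcal F$, and let $\Gamma$ be the difference of the two optimal values. Then $f(x^+)-f(x^-)\ge\Gamma-8\beta$ and $\overline p-\underline p\le\Gamma+8\beta$.

Next find $x,y\in K$ with $x^TQy\ge\beta/\rho$. By polarization, one of the vectors $z=(x\pm y)/2$ has $|z^TQz|\ge\beta/(2\rho)$. We have $Pz\in4K$, so the positive and negative parts of $Pz/2$ have the same line sums, all at most $1$. Adding the same nonnegative matrix to both parts, we obtain $x',x''\in\mathcal F$ with $x'-x''=Pz/2$. Therefore
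\[
\Big|f(x')+f(x'')-2f\Big(\frac{x'+x''}2\Big)\Big|=\frac{|z^TQz|}8\ge\frac{\beta}{16\rho}.
\]
Let $R$ be the range of $f$ on the five points $x^\pm,x',x'',(x'+x'')/2$. Then $\beta\le32\rho R$, and so $\overline p-\underline p\le R+16\beta\le(1+512\rho)R$. The best of the five points has value at most $\overline p-R$.
\end{proof}

A solution of the bilinear problem will be assembled from small parts. A \emph{piece} is a pair $(x,y)$ of nonzero signed matchings. Take one copy of the lines for each side, $L$ lines in total. Then $L\le4N$, and $L=4n$ in Case I. A \emph{price system} assigns to these lines numbers $p_r\ge1/L$ with sum $2$. On each side, the price of a cell is the sum of the prices of its two lines. The price of a piece is the total price of its cells, and its \emph{ratio} is $x^TQy$ divided by its price. The next lemma is the usual exponential-weights argument for packing problems; see \cite{GK}.

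\begin{lem}\label{price}
Suppose that a piece of ratio at least $R\ge0$ can be found in polynomial time for every price system. Then one can find $x,y\in K$ with $x^TQy\ge R/O(\ln^2N)$ in polynomial time.
\end{lem}

\begin{proof}
Let $\ell_r$ count the pieces chosen so far that use the line $r$, and put $Z=\sum_r2^{\ell_r}$. Choose the next piece with the prices $p_r=1/L+2^{\ell_r}/Z$. Stop when the prices paid add up to at least $1$. This takes at most $L$ rounds, the total paid is at most $3$, and the values of the pieces add up to at least $R$.

A piece of price $p$ multiplies $Z$ by at most $1+p$. Hence $\ell_r\le\log_2(e^3L)$ at the end. Add the pieces one at a time, replacing $(x,y)$ by $(-x,-y)$ when necessary to make the cross terms with the current sum nonnegative in total. Finally, divide both sums by $\max_r\ell_r$.
\end{proof}

To find a piece, we shall group the cells by price and rescale $Q$. This leads to a \emph{normalized instance}. It consists of sets of cells $\bar S_1,\bar S_2$, a matrix $Q$ indexed by $\bar S_1\times\bar S_2$, and numbers $m_1,m_2,V\ge1$, subject to the following conditions.
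\begin{itemize}
\item In Case I, $|Q_{uv}|\le1$, and all entries are integer multiples of one number that is at least $N^{-5}$. Moreover, $m_k\le8n$ and $|\bar S_k|\le2nm_k$ for $k=1,2$, and $V=\min\{m_1,m_2\}$.
\item In Case II, $Q_{uv}\in\{0,1\}$ and $V\ge\max\{m_1,m_2\}$.
\end{itemize}
For $M_k\subseteq\bar S_k$, put $\size(M_1,M_2)=|M_1|/m_1+|M_2|/m_2$. The size of a piece is that of its pair of supports.

\begin{lem}\label{round}
Consider a normalized instance. Let $S_k\subseteq\bar S_k$, let $1\le n_k\le|S_k|$ and $\Lambda\ge1$ be integers, and write $W=W(S_1,S_2)$. Suppose that
\begin{align}
&W(u,S_2)\le\frac{\Lambda W}{|S_1|},\quad W(S_1,v)\le\frac{\Lambda W}{|S_2|}\qquad(u\in S_1,\ v\in S_2),\label{R1}\\
&|S_k\cap r|\le\frac{\Lambda|S_k|}{n_k}\qquad(k=1,2,\ \text{every line }r),\label{R2}\\
&\widetilde W:=\frac{n_1n_2W}{|S_1||S_2|}\ \ge\ \widetilde V:=V\max\Big\{\frac{n_1}{m_1},\frac{n_2}{m_2}\Big\}.\label{R3}
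\end{align}
Then a piece supported in $S_1,S_2$ with $x^TQy\ge V\size(x,y)/(100\Lambda)$ can be found in deterministic polynomial time.
\end{lem}

\begin{proof}
We start with Case I. By symmetry assume $n_1\ge n_2$, so that $\widetilde V\le n_1$. Put $\omega_{uv}=(\widetilde V/\widetilde W)Q_{uv}^2\in[0,1]$. Form $M_k$ by including each cell of $S_k$ with probability $\pi_k=n_k/(8\Lambda|S_k|)$, all choices being independent. Let $\chi_k(u)$ be the number of cells of $M_k$ in conflict with $u$, and define
\begin{equation}\label{phi}
\phi=\sum_{u\in M_1,\,v\in M_2}\omega_{uv}\Big(1-\chi_1(u)-\chi_2(v)-\sum_{v'\in M_2\setminus\{v\}}\omega_{uv'}\Big).
\end{equation}
The bracket is independent of the events $u\in M_1$ and $v\in M_2$. By \eqref{R2}, each $\chi_k$ has mean at most $1/4$. By \eqref{R1}, the inner sum has mean at most $\widetilde V/(8n_1)\le1/8$. Thus
\[
\mathbb E\,\phi\ge\frac38\cdot\frac{\widetilde V}{64\Lambda^2},\qquad
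\mathbb E\,[V\size(M_1,M_2)]\le\frac{\widetilde V}{4\Lambda}.
\]
So $\phi-V\size(M_1,M_2)/(50\Lambda)$ has positive mean. It is a cubic polynomial in the indicators, and the method of conditional expectations finds an outcome at which it is positive.

Delete from each $M_k$ all cells that have a conflict in $M_k$. This leaves matchings $M_1',M_2'$. Every term of \eqref{phi} whose $u$ or $v$ was deleted is nonpositive. Since $1-\sum t_i\le\prod(1-t_i)$ for $t_i\in[0,1]$,
\begin{align*}
\phi&\le\sum_{u\in M_1'}\sum_{v\in M_2'}\omega_{uv}\prod_{v'\in M_2'\setminus\{v\}}(1-\omega_{uv'})\\
&\le\sum_{u\in M_1'}\min\Big\{1,\sum_{v\in M_2'}\omega_{uv}\Big\}
\le\sum_{u\in M_1'}W(u,M_2')^{1/2}.
\end{align*}
Let $y$ have four-wise independent uniform signs on $M_2'$ and vanish elsewhere. The fourth moment inequality gives $\mathbb E|(Qy)_u|\ge(W(u,M_2')/3)^{1/2}$, and there is such a sample space of polynomial size \cite{Berger,AN}. Search it, and let $x_u$ be the sign of $(Qy)_u$ for $u\in M_1'$. We get $x^TQy\ge\phi/\sqrt3$, which proves the claim.

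In Case II, omit the inner sum from \eqref{phi}. The two mean estimates still hold, and the indicator vectors of $M_1',M_2'$ satisfy $x^TQy\ge\phi$.
\end{proof}

\section{Approximation Bound for the General Problem}

In this section we show that sets satisfying \eqref{R1}--\eqref{R3} occur in a family of polynomial size. We need an elementary inequality first.

\begin{lem}\label{cross}
Let $g_1,g_2\ge0$ be nonincreasing step functions on $[0,\ell)$, each with integral at most $U$. If $g=\max\{g_1,g_2\}$ is positive everywhere, then
\[
\int_0^\ell\frac{dt}{g(t)}\ge\frac{3\ell^2}{4U}.
\]
\end{lem}

\begin{proof}
We use induction on the number of intervals in a common partition, and rescale to $\ell=U=1$. If one function dominates the other, Jensen's inequality gives the lower bound $1$. Otherwise, after renaming, there is $t\in(0,1)$ such that $g_1\ge g_2$ to the right of $t$ and $g_2>g_1$ just to its left. Let $r$ be the mean of $g_1$ on $(t,1)$. Then $g_1,g_2\ge r$ on $[0,t)$, $r\le1$, and $\int_t^11/g\ge(1-t)/r$.

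If $r\le2/3$, the induction hypothesis on $[0,t)$ gives
\[
\int_0^1\frac1g\ge\frac34t^2+\frac32(1-t)=\frac34+\frac34(1-t)^2 .
\]
If $2/3<r\le1$, we use $\int_0^tg\le\int_0^t(g_1+g_2-r)\le2-r$. Then
\[
\int_0^1\frac1g\ge\frac{t^2}{2-r}+\frac{1-t}r\ge\frac{5r-2}{4r^2}\ge\frac34,
\]
where the last inequality is $(3r-2)(1-r)\ge0$.
\end{proof}

We shall use it in the following form. Let $\tau>0$ and $s_k(i)\ge0$, and put
\begin{equation}\label{Cj}
C_j=\max_{k=1,2}\ \sum_{i=1}^j i\tau\,s_k(i),\qquad C_0=0 .
\end{equation}
If $0\le\ell\le C_h$ and $\sum_{i\le h}s_k(i)\le U$ for $k=1,2$, then for every $\theta>0$
\begin{equation}\label{disc}
\tau\sum_{j=0}^{h-1}(\ell-C_j)_+\ \ge\ \sqrt{3\theta}\,\ell-\theta U .
\end{equation}
This is trivial for $\ell=0$. Otherwise, let $g_k(t)=1/(j\tau)$, where $j\le h$ is the first index at which the $k$th sum in \eqref{Cj} exceeds $t$, and let $g_k(t)=0$ if there is no such index. Then $\int_0^\ell g_k\le U$, and $1/g(t)=\tau\,|\{0\le j<h:C_j\le t\}|$. So the left side of \eqref{disc} equals $\int_0^\ell1/g$, which is at least $3\ell^2/(4U)\ge\sqrt{3\theta}\,\ell-\theta U$.

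Now we define the family of sets. Fix a normalized instance. A \emph{program} is a finite sequence of nonempty sets, each attached to one side, that starts with $\bar S_1,\bar S_2$. Each later set on side 1 has one of the forms
\begin{align}
&\{u\in S_1:\ w\le|Q_{uv}|<2w\},\label{O1}\\
&\Big\{u\in S_1:\ w\le W(u,S_2)<2w,\ \ w'\le\max_{r\ni u}W(S_1\cap r,S_2)<2w'\Big\}.\label{O2}
\end{align}
Here $S_1,S_2$ are earlier sets on sides 1 and 2, $v\in\bar S_2$, and $w,w'$ are integer powers of $2$. Sets on side 2 are formed symmetrically. Only $O(\ln N)$ values of $w$ and $w'$ can occur. Hence, for fixed $D$, all programs of length at most $D$ can be listed in time $N^{O(D)}$.

\begin{thm}\label{lists}
For every $\epsilon>0$ there are $D$ and $N_0$ with the following property. Consider a normalized instance with $N\ge N_0$. Suppose that signed matchings $x^*,y^*$, nonnegative in Case II, have supports $\bar X_k\subseteq\bar S_k$ with $|\bar X_k|\le m_k$, and that
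\[
(x^*)^TQy^*\ge N^{\lambda_0+\epsilon}\,V .
\]
Then some program of length at most $D$ contains sets $S_1,S_2$ that satisfy \eqref{R1}--\eqref{R3} with $\Lambda=\lceil N^\epsilon\rceil$ and some integers $1\le n_k\le|S_k|$.
\end{thm}

\begin{proof}
Let $\tau$ be the reciprocal of a large integer depending only on $\epsilon$. Put $J=1/\tau$ in Case I and $J=2/\tau$ in Case II, and set
\[
z_j=j\tau,\qquad \gamma_j=\tau^{3(J+1-j)} .
\]
All constants in $O(\cdot)$ are absolute, and $s\lesssim t$ means $s\le t+O(\tau^2)$. We take $N$ so large that the constant and polylogarithmic factors below are at most $N^{\tau^3}$.

A \emph{state} consists of a program, two sets $S_1,S_2$ in it, and subsets $X_k\subseteq S_k\cap\bar X_k$ such that
\[
\nu=\nu(X_1,X_2):=\sum_{u\in X_1,\,v\in X_2}x^*_uQ_{uv}y^*_v>0 .
\]
A \emph{refinement} of a state is a state whose program extends the given one and whose four sets are contained in the given ones. Every state is a refinement of itself. To a state we attach the numbers
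\begin{gather*}
a_k=\log|X_k|,\qquad \alpha_k=\log|S_k|,\qquad E=\log\nu,\qquad F=\log W(S_1,S_2),\\
q_k=\alpha_k-a_k\ge0,\qquad q=F-E,\qquad d_k=q-q_k,\\
\sigma=a_1+a_2-E,\qquad \mu=q_1+q_2-q .
\end{gather*}
All of them are $O(1)$. Put $\Phi_j=(1+z_j)E-z_jF=E-z_jq$.

\medskip\noindent{\bf Step 1: a chain of regular states.}
State $0$ consists of the sets $\bar S_k,\bar X_k$. For $j=1,\dots,J$, choose a refinement of state $j-1$ that maximizes
\[
\Phi_j-\gamma_j\cdot(\text{length of the program}),
\]
and mark its data with hats. It lengthens the program by $O(1/\gamma_j)$.

The sets \eqref{O2} formed from $\hat S_1,\hat S_2$ divide each $\hat S_k$ into $O(\ln^2N)$ classes, apart from cells that contribute nothing to $\hat\nu$. Append to the program a pair of classes $S_1,S_2$ that carries the largest share of $\hat\nu$, and put $X_k=\hat X_k\cap S_k$.

Next let $G=4(1+\ln N)$. Delete, one at a time, cells of $X_1$ or $X_2$ that violate
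\begin{equation}\label{mindeg}
\nu(u,X_2)\ge\frac{\nu}{G|X_1|},\qquad \nu(X_1,v)\ge\frac{\nu}{G|X_2|}\qquad(u\in X_1,\ v\in X_2),
\end{equation}
where all quantities refer to the current sets. A deletion from $X_k$ multiplies $\nu$ by at least $1-1/(G|X_k|)$, so at least half of $\nu$ survives. The result is state $j$. The length of its program is bounded in terms of $\tau$ alone.

We have $E\ge\hat E-\tau^3$ and $F\le\hat F$. Also $\Phi_j\le\hat\Phi_j+2\gamma_j$ by maximality. It follows that
\begin{equation}\label{near}
\Phi_j\ge\hat\Phi_j-O(\tau^3),\qquad \hat F-F=O(\tau^3/z_j)=O(\tau^2).
\end{equation}
Let $w,w'$ define the class $S_1$. Then $w|S_1|\le\hat W$ and $W\le2w|S_1|$. Distinct cells of $X_1$ share no line, so $w'|X_1|\le2\hat W$. For $u\in S_1$ and every line $r$, we obtain
\[
W(u,S_2)\le2w\le\frac{2\hat W}{|S_1|},\qquad
|S_1\cap r|\le\frac{2w'}w\le\frac{8\hat W}{W}\cdot\frac{|S_1|}{|X_1|}.
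\]
The same holds on side 2. By \eqref{near}, every state $j\ge1$ satisfies \eqref{R1} and \eqref{R2} with $n_k=|X_k|$ and with $N^{O(\tau^2)}$ in place of $\Lambda$. It remains to show that one of these states satisfies \eqref{R3}.

\medskip\noindent{\bf Step 2: consequences of maximality.}
Fix a state $j\ge1$. Let $S_k'\subseteq S_k$ occur in an extension of its program by $O(1/\gamma_{j+1})$ sets, and let $\emptyset\ne X_k'\subseteq X_k\cap S_k'$. We claim that
\begin{equation}\label{test}
z_j\log\frac{|S_k|}{|S_k'|}\lesssim(1+z_j)\log\frac{|X_k|}{|X_k'|}.
\end{equation}
Replace $S_k,X_k$ by $S_k',X_k'$ and leave the other side unchanged. By \eqref{mindeg}, $E$ drops by at most $\log(|X_k|/|X_k'|)+\tau^3$. By \eqref{R1}, $F$ drops by at least $\log(|S_k|/|S_k'|)-O(\tau^2)$. The new state refines state $j-1$, and its additional length costs $O(\gamma_j/\gamma_{j+1})=O(\tau^3)$. By maximality and \eqref{near}, $\Phi_j$ rises by at most $O(\tau^3)$. This proves \eqref{test}.

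For $1\le j<J$, let $\Delta$ denote the value of a quantity at state $j$ minus its value at state $j+1$. Then
\begin{equation}\label{abc}
\Delta E\lesssim z_{j+1}\Delta q,\qquad z_j\Delta q_k\lesssim\Delta a_k,\qquad \Delta\alpha_k\lesssim\Delta F .
\end{equation}
The first inequality holds because state $j$ competes in the choice of state $j+1$. The second is \eqref{test} for the sets of state $j+1$. The third follows from \eqref{R1} at state $j$.

We also claim that at every state $1\le j\le J$,
\begin{equation}\label{term}
z_j\,\mu\lesssim\sigma .
\end{equation}
Take any $v\in X_2$. By \eqref{mindeg}, there is a power of two $w=N^{-t}$, with $t\ge0$, for which the set $S_1'$ in \eqref{O1} and the set $X_1'=X_1\cap S_1'$ satisfy $\log|X_1'|-t\gtrsim E-a_2$. By \eqref{R1}, $\log|S_1'|-2t\lesssim F-\alpha_2$. Since $\alpha_1+\alpha_2-F=\sigma+\mu$, inequality \eqref{test} gives
\[
z_j(\sigma+\mu-2t)\lesssim(1+z_j)(\sigma-t),
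\]
that is, $z_j\mu\lesssim\sigma-(1-z_j)t$. In Case I we have $z_j\le1$, and in Case II we have $t=0$. So \eqref{term} holds.

\medskip\noindent{\bf Step 3: summation along the chain.}
From now on, the number of the state is written as an argument. By \eqref{abc},
\[
\Delta\sigma\gtrsim z_j(\Delta q_1+\Delta q_2)-z_{j+1}\Delta q=z_j\Delta\mu-\tau\Delta q .
\]
Sum this over $j<h$ and add \eqref{term} at state $h$. The terms $\Delta q$ telescope, and summation by parts yields
\begin{equation}\label{sig}
\sigma(1)\ge\tau\sum_{j=1}^h\mu(j)-O(\tau)\qquad(1\le h\le J).
\end{equation}

Define $c_k(j)=[E(1)-a_k(1)]-[E(j)-a_k(j)]$. By \eqref{abc} and $\Delta q_k\le\Delta\alpha_k$,
\begin{equation}\label{inc}
c_k(j+1)-c_k(j)=\Delta E-\Delta a_k\lesssim z_{j+1}\Delta d_k+\tau\Delta\alpha_k .
\end{equation}
Moreover, $\Delta d_k+(\Delta E-\Delta a_k)=\Delta F-\Delta\alpha_k\gtrsim0$. Together with \eqref{inc}, this gives $(1+z_{j+1})\Delta d_k\gtrsim-\tau\Delta\alpha_k$. The numbers $\Delta\alpha_k$ are nonnegative with sum at most $1$. Hence the negative parts of the numbers $\Delta d_k$ add up to $O(\tau)$.

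Put $s_k(1)=0$ and $s_k(j+1)=(d_k(j)-d_k(j+1))_+$, and define $C_j$ by \eqref{Cj}. We have shown that
\begin{equation}\label{bud}
\max_kc_k(j)\le C_j+O(\tau),\qquad \sum_{i\le h}s_k(i)\le d_k(1)-d_k(h)+O(\tau).
\end{equation}

\medskip\noindent{\bf Step 4: some state satisfies \eqref{R3}.}
Put $\lambda=E(1)-\log V$. State $0$ competes in the choice of state $1$, and $z_1=\tau$. Thus $E(1)\ge E(0)-O(\tau)$, and
\begin{equation}\label{lam}
\lambda\ge\lambda_0+\epsilon-O(\tau).
\end{equation}
Suppose that \eqref{R3} fails at all states $1,\dots,J$. Since $\log\widetilde W=E-\mu$ and $\log m_k\ge a_k(1)$, we get
\[
E(j)-\mu(j)<\log V+\max_k\,\big(a_k(j)-a_k(1)\big).
\]
Equivalently, $\mu(j)+\max_kc_k(j)>\lambda$. By \eqref{bud}, there is $\lambda'=\lambda-O(\tau)>0$ such that
\begin{equation}\label{fail}
\mu(j)\ge\lambda'-C_j\qquad(1\le j\le J).
\end{equation}
Let $\bar q=\max_kq_k(1)$. We have $C_1=0$ and $d_k=q_{3-k}-\mu$, so $d_k(1)\le\bar q-\lambda'$.

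\emph{Case I.} Let $\theta=(5-\sqrt{21})/2$, which solves $\theta+\sqrt{3\theta}=1$. We show that
\begin{equation}\label{I}
\sigma(1)+\theta\bar q\ge\lambda'-O(\tau).
\end{equation}
Choose $h\in\{1,\dots,J\}$ to minimize $\mu(h)$, and put $\ell=\lambda'-\mu(h)\le C_h$. If $\ell<0$, then \eqref{I} follows from \eqref{sig}, because $\tau J=1$. So let $\ell\ge0$.

Since $d_k(h)\ge-\mu(h)$, by \eqref{bud} we may take $U=\bar q-\ell+O(\tau)$ in \eqref{disc}. The choice of $h$ and \eqref{fail} give $\mu(j)\ge\lambda'-\ell+(\ell-C_j)_+$ for all $j$. Now use \eqref{sig} over the whole chain, and note that the term $j=0$ in \eqref{disc} is $O(\tau)$. We obtain
\[
\sigma(1)\ge\lambda'-\ell+\sqrt{3\theta}\,\ell-\theta(\bar q-\ell)-O(\tau),
\]
which is \eqref{I}.

Let $t=\sum_k(\log m_k-a_k(1))\ge0$. As $\log n=1/2$, the conditions on a normalized instance give
\[
\sigma(1)\lesssim\tfrac12-t-\lambda,\qquad \bar q\lesssim\tfrac12+t .
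\]
Since $\theta<1$, inequality \eqref{I} implies $\lambda\le(1+\theta)/4+O(\tau)=\lambda_0+O(\tau)$.

\emph{Case II.} Here $Q_{uv}=Q_{uv}^2$, so \eqref{R1} gives $E-a_k\lesssim F-\alpha_k$. This says that $d_k\gtrsim0$. For every $h$ we may therefore take $U=\bar q-\lambda'+O(\tau)$ in \eqref{disc}, which we use with $\theta=1$. We show that
\begin{equation}\label{II}
\sigma(1)\ge\sqrt3\,\lambda'-U-O(\tau).
\end{equation}
If $C_J\ge\lambda'$, let $h\ge2$ be the first index with $C_h\ge\lambda'$. Then \eqref{II} follows from \eqref{sig} for $h-1$, from \eqref{fail}, and from \eqref{disc} with $\ell=\lambda'$. If $C_J<\lambda'$, take $h=J$ and $\ell=C_J$. As $\tau J=2$, the same inequalities give
\[
\sigma(1)\ge2(\lambda'-\ell)+\sqrt3\,\ell-U-O(\tau),
\]
and \eqref{II} follows again.

Let $a=\min_ka_k(1)$. Then $\bar q\le1-a$. Since $V\ge\max\{m_1,m_2\}$, we also have $\sigma(1)\le a-\lambda$. So \eqref{II} yields $(2+\sqrt3)\lambda\le1+O(\tau)$, that is, $\lambda\le\lambda_0+O(\tau)$.

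In both cases this contradicts \eqref{lam} when $\tau$ is small enough.
\end{proof}

The optimal solution and the chain of states are used only in the analysis. The algorithm needs only the list of programs.

\begin{thm}\label{bilinear}
Fix $\epsilon>0$. In Cases I and II, for rational $Q$, one can find $x,y\in K$ with $x^TQy\ge\val(Q)/O(N^{\lambda_0+\epsilon})$ in deterministic polynomial time.
\end{thm}

\begin{proof}
It suffices to obtain the exponent $\lambda_0+3\epsilon$ for small $\epsilon$. Bounded $N$ is handled by enumeration. Scale $Q\ne0$ so that $\max|Q_{uv}|=N^3$, and round its entries to integers. This changes $x^TQy$ on $K\times K$ by at most $N^2$, which is negligible against the target $N^{-\lambda_0-3\epsilon}\val(Q)$. We may therefore assume that $Q$ is integral and $N^3\le\val(Q)\le N^5$.

By Lemma \ref{price}, it is enough to find, for a given price system, a piece of ratio at least
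\begin{equation}\label{goal}
N^{-\lambda_0-2\epsilon}\val(Q)/O(\ln^3N).
\end{equation}
On each side, group the cells into classes with prices in $[2/m,4/m)$, where $m$ is a power of two and $1\le m\le2L$. Some pair of classes $\bar S_1,\bar S_2$, with parameters $m_1,m_2$, carries a part $\nu_0\ge\val(Q)/O(\ln^2N)$ of the value of an optimal pair of signed matchings. Let $x^*,y^*$ be the restrictions of this pair to the two classes, taken nonnegative in Case II.

The line prices add up to $2$, so the supports of $x^*$ and $y^*$ have at most $m_1$ and $m_2$ cells, respectively. The price of a piece in these classes is at most four times its size.

\emph{Case I.} Each cell of $\bar S_k$ lies on a line of price at least $1/m_k$, and there are at most $2m_k$ such lines. Hence $|\bar S_k|\le2nm_k$. Put $V=\min\{m_1,m_2\}$ and $R=\nu_0N^{-\lambda_0-\epsilon}$. Let $w$ be the power of two with $w\le R/V<2w$.

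If some entry of $Q$ on $\bar S_1\times\bar S_2$ exceeds $w$ in absolute value, its two cells form a piece of ratio at least $wV/8\ge R/16$. Otherwise $Q/w$ defines a normalized instance to which Theorem \ref{lists} applies. Lemma \ref{round} then gives a piece of ratio at least $wV/(400\Lambda)\ge R/(800\Lambda)$.

\emph{Case II.} For some power of two $w$, the indicator matrix $Q'$ of the entries in $[w,2w)$ satisfies
\[
\nu_1:=(x^*)^TQ'y^*\ge\nu_0/O(w\ln N).
\]
Let $V$ be the power of two with $V\le\nu_1N^{-\lambda_0-\epsilon}<2V$. If $V\ge\max\{m_1,m_2\}$, apply Theorem \ref{lists} and Lemma \ref{round} to $Q'$. They give a nonnegative piece whose ratio for $Q$ is at least $wV/(400\Lambda)$.

Otherwise, say $m_2>V$. For some $u\in\bar S_1$, a maximum matching in $\{v\in\bar S_2:Q'_{uv}=1\}$ has $d\ge\nu_1/m_1$ cells. Together with $u$, it forms a piece of ratio at least
\[
\frac{wd}{4/m_1+4d/m_2}\ge\frac w8\min\{dm_1,m_2\}\ge\frac{wV}8 .
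\]

Thus \eqref{goal} is reached in every case. The algorithm tries all single pairs of cells and all the maximum matchings just described. It also tries all choices of $m_1,m_2,w,V,n_1,n_2$ and of two sets in a program of length at most $D$, and applies Lemma \ref{round} whenever its hypotheses hold. There are polynomially many choices, and the piece of largest ratio is returned.
\end{proof}

Theorem \ref{main} follows from Case I of Theorem \ref{bilinear} and Lemma \ref{bil}.

\section{Application to quadratic assignment and Max 2-CSP}

In Case II, the two sides of a bilinear solution can be merged into one matching at a constant loss.

\begin{proof}[Proof of Theorem \ref{main2}]
Let $Q$ be obtained from $A$ by setting the diagonal and all entries of conflicting pairs to zero. The optimal value is at most $\val(Q)+\max_M\sum_{u\in M}A_{uu}$. The second term is attained by a maximum weight matching.

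For the first term, take $x,y$ from Theorem \ref{bilinear} and replace their entries by their absolute values. Optimizing first over $x$ and then over $y$, we obtain matchings $M_1,M_2$ with no smaller bilinear value. Each cell of $M_1\cup M_2$ conflicts with at most two others in this set. Mark each cell independently with probability $1/2$, and let $M$ consist of the marked cells that conflict with no marked cell. Two nonconflicting cells of $M_1\cup M_2$ both belong to $M$ with probability at least $2^{-6}$. By conditional expectations, we find a matching of value at least $x^TQy/64$. Return the better of the two matchings.
\end{proof}

With nonnegative weights, a matching of $K_{n,n}$ can be completed to a permutation without loss. This gives the first consequence.

\begin{cor}
For fixed $\epsilon>0$ and nonnegative rational $A_{ijkl}$, the maximum of $\sum_{i,k}A_{i\,\pi(i)\,k\,\pi(k)}$ over the permutations $\pi$ of $n$ elements can be approximated within $O(n^{4-2\sqrt3+\epsilon})$ in deterministic polynomial time. Here $4-2\sqrt3=0.5358\ldots$
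\end{cor}

In Max 2-CSP, each variable receives one label, and one maximizes the total weight of the satisfied binary constraints. Let $H$ be a disjoint union of stars, with one star for each variable and one edge for each of its labels. The matchings of $H$ are the partial labelings, and completing a labeling loses nothing.

\begin{cor}
For fixed $\epsilon>0$, Max 2-CSP with nonnegative weights and $N$ variable--label pairs can be approximated within $O(N^{2-\sqrt3+\epsilon})$ in deterministic polynomial time. Here $2-\sqrt3=0.2679\ldots$, and the instance need not be satisfiable.
\end{cor}

\section{Conclusion}

The guaranteed fraction of the objective range for \eqref{ASQP} rises from order $n^{-3}$ in \cite{HWX}, and order $1/(n^2\ln n)$ by randomized semidefinite rounding, to order $n^{-0.605}$. For nonnegative objectives, the worst-case exponent comes within $0.018$ of the log-density threshold $1/4$.

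We have not shown that either exponent is optimal. With the constant $1$ in place of $3/4$ in Lemma \ref{cross}, the calculation in Case II would give exactly $1/4$. However, the lemma is sharp, as $g_1=1$ and $g_2=2\cdot\mathbf 1_{[0,1/2)}$ show, so reaching $1/4$ requires a further idea. The degree of our running time also grows rapidly as $\epsilon$ decreases. It would be useful to know whether a relaxation of moderate size attains the same bounds.

\end{document}
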